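\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assum}{\bf Assumption}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\lap}{\lessapprox}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1:}}
\begin{document}

\title[A Fast Chirp Transform]{A Fast Chirp Transform with Optimal Exponents for Heavy Tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Least squares estimation of chirp signals rests on locating the peaks of the chirp periodogram, which is usually done by searching a grid of about $n^3$ points. We determine the cost of finding all the peaks. Let the $n$ observations be arbitrary, with empirical moment of order $1+\delta$ at most one, and let $L=\min\{\rho^{-(1+\delta)/\delta},n\}$. We compute the chirp transform to within $\rho$, uniformly over all frequencies and frequency rates, from $L^{1+\eps}$ observations in $L^{3+\eps}$ operations, up to powers of $\log n$. Both exponents are optimal, for every $0<\delta\le1$ and over the whole range of $\rho$. No signal model and no noise model is assumed. For polynomial phases of higher degree we obtain the optimal number of observations, and a running time within a factor $L$ of optimal. As an application, the global least squares estimator of a multiple chirp model with heavy tailed errors is computed in $O(n\log\log n)$ operations.
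\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the cost of fitting the multiple chirp model
\begin{equation}\label{model}
y(t)=\operatorname{Re}\sum_{k=1}^p c_k^0\,e(\theta_{1k}^0t+\theta_{2k}^0t^2)+X(t),\qquad t=0,\ldots,n-1 .
\end{equation}
Here $e(s)=\exp(2\pi is)$ and the $c_k^0$ are complex amplitudes. The frequencies $\theta_{1k}^0$ and frequency rates $\theta_{2k}^0$ lie in $\T=\mathbb R/\Z$, and $X(t)$ is a real error. The least squares estimator (LSE) and the approximate least squares estimator (ALSE) depend on the data through the \emph{chirp transform}
\[
S_y(\theta)=\frac1n\sum_{t=0}^{n-1}y(t)\,e(-\theta_1t-\theta_2t^2),\qquad\theta\in\T^2 .
\]
In particular, the ALSE maximizes the chirp periodogram $I(\theta)=2n|S_y(\theta)|^2$.

Nandi and Kundu \cite{NK} studied the consistency and the limit laws of both estimators for errors which have a moment of order $1+\delta$ but possibly no variance. Their theory concerns global optima, and they point to the difficulty of the optimization as the reason for preferring the ALSE when $p$ is large. But the peaks of $I$ have widths $n^{-1}$ and $n^{-2}$, so the ALSE is also hard to find. Local iterations need very accurate starting values, as Rice and Rosenblatt \cite{RR} observed for sinusoids. The standard remedy is a search over about $n^3$ points; see Grover, Kundu and Mitra \cite{GKM}. The fast Fourier transform (FFT) reduces the cost per grid point but not the number of points; see Xia \cite{Xia} and Jensen et al.\ \cite{Jensen}. The faster methods of Djuri\'c and Kay \cite{DK}, Peleg and Porat \cite{PP} and Bailey and Swarztrauber \cite{BS} compute other statistics, and are justified under a model for the signal and the noise.

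For sinusoids the corresponding problem is solved by the sparse Fourier transform, which finds the large Fourier coefficients of arbitrary data in time nearly proportional to their largest possible number \cite{GMS,HIKP}. It goes back to Goldreich and Levin \cite{GL} and Kushilevitz and Mansour \cite{KM}. Higher degree versions are known on vector spaces over finite fields \cite{TW,KLT,BC,ADGG}. Closest to our problem is the work of Calderbank, Gilbert and Strauss \cite{CGS}. They list all words of the Hankel code, a binary analogue of the chirps, that have correlation $\rho$ with the data, in time polynomial in $1/\rho$ and $\log n$. These results do not apply to real phases on the integers, and they do not determine the optimal power of $\rho$.

Our aim is to obtain for chirps what the sparse Fourier transform gives for sinusoids, with the optimal exponents and allowing for heavy tails. The main result needs only the following condition.

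\begin{assum}\label{as1}
For a known $0<\delta\le1$, the observations, real or complex, satisfy $n^{-1}\sum_t|y(t)|^{1+\delta}\le1$. We write $\beta=(1+\delta)/\delta$.
\end{assum}

This is only a choice of units. For the errors considered in \cite{NK}, one fixed choice of units works almost surely for all large $n$. The next condition is used only for the exact LSE.

\begin{assum}\label{as2}
In model \eqref{model}, $0<|c_k^0|<M$ for all $k$, and no difference of two of the $2p$ points $\pm\theta_k^0$ has both coordinates rational.
\end{assum}

Section \ref{sec2} gives the optimal algorithm and the matching lower bounds. Higher degrees are treated in Section \ref{sec3}, and least squares for multiple chirps in Section \ref{sec4}. Section \ref{sec5} concludes. The longer proofs are in Appendices A, B and C.

\section{Computation of the Chirp Periodogram}\label{sec2}

We set up the notation for any degree $d$; in this section $d=2$. Put $D=d(d+1)/2$ and $P_\theta(t)=\theta_1t+\cdots+\theta_dt^d$. For a sequence $x=(x(0),\ldots,x(m-1))$ let
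\[
S_x(\theta)=\frac1m\sum_{t<m}x(t)e(-P_\theta(t)),\qquad \|x\|^2=\frac1m\sum_{t<m}|x(t)|^2 .
\]
The grid $G_m=\prod_{j=1}^d(8m^j)^{-1}\Z/\Z$ has $8^dm^D$ points. They are the centres of equal half-open boxes, called \emph{cells}, which partition $\T^d$.

A \emph{$\rho$-approximant} of $S_x$ is a list of cells, with a polynomial of degree $O(\log n)$ on each. It defines a function $\widetilde S$, equal to zero outside the listed cells, and we require
\[
\sup_{\theta\in\T^d}|S_x(\theta)-\widetilde S(\theta)|\le\rho .
\]
Thus it locates every peak higher than $\rho$ and gives its shape. An \emph{operation} is an arithmetic operation, comparison, rounding or elementary function evaluation on real numbers, a memory access, or the drawing of a random integer with $O(\log n)$ digits. All probabilities refer to the random choices of the algorithm.

\begin{theorem}\label{thm1}
Let $d=2$ and $\eps>0$. There are a constant $C=C(\delta,\eps)$ and a randomized algorithm with the following property. Let $y$ satisfy Assumption \ref{as1}, let $1/n\le\rho\le1$, and put $L=\min\{\rho^{-\beta},n\}$. The algorithm reads at most
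\[
CL^{1+\eps}(\log n)^C\ \text{ observations, performs at most }\ CL^{3+\eps}(\log n)^C\ \text{ operations,}
\]
and returns a $\rho$-approximant of $S_y$ with probability at least $1-1/n$.
\end{theorem}

The failure probability can be made any negative power of $n$. For $\delta=1$ the bounds are essentially $\rho^{-2}$ observations and $\rho^{-6}$ operations. The time is then sublinear for $\rho\ge n^{-1/6+\eps}$. It is smaller than that of the grid search by a power of $n$ for $\rho\ge n^{-1/2+\eps}$. When $\|y\|=1$, the root mean square of $S_y$ is $n^{-1/2}$, so this covers every peak that exceeds the background by a power of $n$.

Neither exponent can be lowered.

\begin{theorem}\label{thm2}
Let $d\ge1$, $\rho\le1/9$ and $v=\min\{\lfloor(9\rho)^{-\beta}\rfloor,n\}$.

{\rm(a)} Suppose an algorithm estimates $\max|S_y|$ to within $\rho$, with probability at least $2/3$, for all $y$ satisfying Assumption \ref{as1}. Then it must sometimes read more than $v/4$ observations.

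{\rm(b)} For some such $y$, the maximum of $|S_y|$ exceeds $2\rho$ and is attained in at least $v^D$ different cells. Hence writing down a $\rho$-approximant takes at least $v^D$ operations.
\end{theorem}

\pf{Theorem \ref{thm2}}
Let $y_u$ equal $(v/2)^{1/(1+\delta)}$ on the class $u$ modulo $v$, and zero elsewhere. The class has between $n/(2v)$ and $2n/v$ members. So Assumption \ref{as1} holds, and $\max|S_{y_u}|=S_{y_u}(0)\ge v^{-1/\beta}/4>2\rho$. For $u=0$ this value is attained whenever $v^j\theta_j\in\Z$ for all $j$, which gives (b).

Suppose that at most $v/4$ entries are ever read. On the zero sequence the answer is at most $\rho$ with probability at least $2/3$. For uniformly random $u$, each such run is unchanged on $y_u$ with probability at least $3/4$. So the algorithm errs on some $y_u$ with probability at least $1/2$. \qed

The height of the largest peak need not be known in advance.

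\begin{theorem}\label{thm3}
Let $d=2$ and $0<\eps<1$. Under Assumption \ref{as1} put $\rho_*=\max|S_y|$ and $L_*=\min\{\rho_*^{-\beta},n\}$. With probability at least $1-1/n$, a point with $I(\theta)\ge(1-\eps)\max I$ is found in $CL_*^{3+\eps}(\log n)^C$ operations, without knowledge of $\rho_*$.
\end{theorem}

\pf{Theorem \ref{thm3}}
For a large integer $J$ let
\begin{equation}\label{fine}
G'=(Jn)^{-1}\Z/\Z\times(Jn^2)^{-1}\Z/\Z .
\end{equation}
Bernstein's inequality gives $\max_{G'}|S_y|\ge(1-2\pi/J)\rho_*$. For $\rho=1/2,1/4,\ldots$ compute a $\rho$-approximant, and maximize $|\widetilde S|$ over the points of $G'$ in the listed cells. Stop when this maximum is at least $J\rho$. That happens at the latest when $(J+1)\rho\le\rho_*/2$. On stopping, $\rho\le\rho_*/(J-1)$, and the point found has $|S_y|\ge(1-2\pi/J)\rho_*-2\rho$. If $\rho^{-\beta}$ reaches $n$ first, use the FFT on $G'$. \qed

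Theorem \ref{thm1} is proved in Appendices A and B, as follows. We follow the peaks from short arithmetic progressions to longer ones. The discrete restriction theorem limits the number of candidates to about $L^3$ at each stage. Testing one candidate needs about $L$ observations, so the direct method takes time $L^4$. The main task is to test all candidates at nearly constant cost each.

A table computed from one random progression of length $L$ does this when the sequence has length at least $L^2$. For shorter sequences, which always occur in the search, some candidates need $K$ residue classes instead of one. We show that for a random modulus $v$ such candidates lie in only about $(L/K)^3$ cosets of $(v^{-1}\Z/\Z)^2$, and that a whole coset can be handled in about $K^3$ operations. These cosets are found by a second search, which calls a slower version of the algorithm itself. Each round improves the exponent, and the exponents converge to the optimal one.

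\section{Polynomial Phases of Higher Degree}\label{sec3}

The first half of this argument works in every degree.

\begin{theorem}\label{thm4}
Let $d\ge1$, $\eps>0$, $1/n\le\rho\le1$ and $L=\min\{\rho^{-\beta},n\}$. Under Assumption \ref{as1}, a $\rho$-approximant of $S_y$ on $\T^d$ can be computed, with probability at least $1-1/n$, from $CL^{1+\eps}(\log n)^C$ observations in $CL^{D+1+\eps}(\log n)^C$ operations. Here $C=C(d,\delta,\eps)$.
\end{theorem}

By Theorem \ref{thm2}, the first exponent is optimal and the second exceeds the optimum by at most one. The grid has about $n^D$ points. The proof is in Appendix A.

\section{Least Squares for the Multiple Chirp Model}\label{sec4}

Let $d=2$, let $y$ be real, and write $\xi=(c_k,\theta_k)_{k\le p}$. As in \cite{NK}, the amplitudes are bounded, $|c_k|\le M$. The LSE minimizes
\[
R(\xi)=\|y-\mu_\xi\|^2,\qquad \mu_\xi(t)=\operatorname{Re}\sum_{k=1}^pc_k\,e(P_{\theta_k}(t)).
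\]

\begin{theorem}\label{thm5}
Fix $p$, $M$, $\delta$ and $\eps>0$. For every real $y$ satisfying Assumption \ref{as1}, a point with $R(\xi)\le\min R+\eps$ can be found in $(\log n)^{O(1)}$ operations, with probability at least $1-1/n$.
\end{theorem}

The function $\mu_\xi$ is unchanged by permuting components, by $(c_k,\theta_k)\mapsto(\bar c_k,-\theta_k)$, and by adding $(\frac12,\frac12)$ to some $\theta_k$. We call the maps generated by these the \emph{symmetries}.

\begin{theorem}\label{thm6}
Under Assumption \ref{as2} there are $\eps_0>0$ and $n_0$, depending only on the true parameter $\xi^0$ and on $M$, with the following property. Let $y$ follow \eqref{model}, with $n\ge n_0$ and $\sup|S_X|\le\eps_0$. Then the LSE is unique up to the symmetries. Newton's method, started at any point with $R(\xi)\le\min R+\eps_0$, converges to it quadratically.

Consequently, if Assumption \ref{as1} also holds, the LSE is computed to within any fixed negative power of $n$ in $O(n\log\log n)$ operations, with probability at least $1-1/n$.
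\end{theorem}

For i.i.d.\ errors with mean zero and a finite moment of order $1+\delta$, Lemma 2 of \cite{NK} gives $\sup|S_X|\to0$ almost surely. So the theorem applies for all large $n$. Its condition on $X$ is deterministic, and it equally allows dependent or nonstationary errors. Both theorems are proved in Appendix C.

\section{Concluding Remarks}\label{sec5}

Finding all peaks of the chirp transform above the level $\rho$ takes about $L$ observations and $L^3$ operations, where $L=\min\{\rho^{-(1+\delta)/\delta},n\}$. The tail weight therefore fixes the computational exponent, in addition to its effect on statistical accuracy.

The lower bound on time concerns the list of all peaks. We do not know whether the highest peak alone can be found faster for arbitrary data. For one chirp in white noise, phase differencing \cite{PP} reaches weaker signals in nearly linear time. For $d\ge3$ a factor $L$ separates our upper and lower bounds on time. Finally, the constants and the powers of $\log n$ in our proofs are large, and we make no claim about speed at moderate sample sizes.

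\section*{Appendix A}

This Appendix reduces the search for peaks to the evaluation of $S_x$ at given points, and proves Theorem \ref{thm4}. The degree $d$ is arbitrary.

Put $\Lambda=\log n$. We may suppose that $n$ is large. All lengths, precision parameters and numbers of steps are $n^{O(1)}$. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-A}$, for any prescribed constant $A$. So we may assume that all such events in a computation occur together. Taylor series are cut off after $O(\Lambda)$ terms, and the resulting errors $O(n^{-A})$ are not displayed. If an estimate is within $\lambda$ of its target with probability $3/4$, then the coordinatewise median of $O(\Lambda)$ independent copies is w.h.p.\ within $2\lambda$. We write $\one$ for the constant sequence.

We use three published results.

\begin{lemma}\label{known}
Let the sequences have length $m$.

{\rm(a)} {\rm(Bourgain \cite{B} for $d=2$; \cite{BDG}, \cite[Corollary 1.4]{W}.)} For every $\eps>0$,
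\[
\int_{\T^d}|S_x|^{2D}\le C_\eps m^{\eps-D}\|x\|^{2D}.
\]

{\rm(b)} {\rm(Weyl; see \cite[Proposition 4.3]{GT}.)} If $|S_\one(\theta)|\ge c>0$, there is an integer $1\le q\le C$ with $\operatorname{dist}(q\theta_j,\Z)\le Cm^{-j}$ for all $j$. Here $C=C(c,d)$.

{\rm(c)} {\rm(Large sieve \cite{MV}.)}
\[
\sum_{q\le Q}\ \sum_{\substack{a\bmod q\\(a,q)=1}}\Bigl|\sum_{t<m}x(t)e(at/q)\Bigr|^2\le(m+Q^2)\sum_{t<m}|x(t)|^2 .
\]
\end{lemma}

Define $x^{[k]}(t)=(t/m)^kx(t)$ and the majorant
\[
H_x(\theta)=\max_{k\ge0}2^{-k}|S_{x^{[k]}}(\theta)|\ \ge\ |S_x(\theta)| .
\]

\begin{lemma}\label{taylor}
There is $\kappa=\kappa(d)\ge2$ such that, whenever $|\eta_j|\le m^{-j}$ for all $j$,
\begin{equation}\label{exp}
S_x(\theta+\eta)=\sum_{k\ge0}a_k(\eta)S_{x^{[k]}}(\theta),\qquad|a_k(\eta)|\le\tfrac12\kappa\,4^{-k},
\end{equation}
where $a_k$ is a polynomial of degree at most $k$. Moreover $H_x(\theta+\eta)\le\kappa H_x(\theta)$.

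In $O(\Lambda^2m^D)$ operations one can build a \emph{table} of $x$, from which $S_x$ is evaluated at any point in $O(\Lambda)$ operations.
\end{lemma}

\pf{Lemma \ref{taylor}}
Let $a_k$ be the Taylor coefficients of the function $s\mapsto e(-\sum_j\eta_jm^js^j)$. Cauchy's estimate on $|s|=4$ gives \eqref{exp}. Applying \eqref{exp} to each $x^{[k]}$ gives the bound for $H_x$. The table consists of the values of $S_{x^{[k]}}$ on $G_m$ for $k\le C\Lambda$, computed by the FFT. The $a_k$ obey a linear recursion of order $d$. \qed

For integers $u,v$ define the endomorphism $\pi_{u,v}$ of $\T^d$ by
\[
P_\theta(u+vs)=P_\theta(u)+P_{\pi_{u,v}\theta}(s).
\]
When a modulus $v$ is fixed and $0\le u<v$, let $x_u(s)=x(u+vs)$, a sequence of length $m_u$, say. Put
\begin{equation}\label{F}
F_\theta(u)=\frac vm\sum_{t\equiv u\ (v)}x(t)e(-P_\theta(t))=\frac{vm_u}{m}\,e(-P_\theta(u))\,S_{x_u}(\pi_{u,v}\theta).
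\end{equation}
We regard $F_\theta$ as a function on $\Z/v\Z$. Its mean is $S_x(\theta)$, and a table of $x_u$ gives $F_\theta(u)$ for any $\theta$.

\begin{lemma}\label{sieve}
Let $2\le\ell\le\sqrt m$. Let $v$ be a uniformly random prime in $[m/\ell,2m/\ell]$, and $u$ a uniformly random residue. For every $\theta$,
\[
E|F_\theta(u)-S_x(\theta)|^2\le C\Lambda\|x\|^2/\ell .
\]
\end{lemma}

\pf{Lemma \ref{sieve}}
For fixed $v$, Parseval's identity shows that the variance is $\sum_{a=1}^{v-1}|S_x(\theta_1+a/v,\theta_2,\ldots,\theta_d)|^2$. Put $V=m/\ell\ge\ell$. By Lemma \ref{known}(c), the sum over the primes in $[V,2V]$ is at most $(1+4V^2/m)\|x\|^2$. There are at least $cV/\Lambda$ such primes. \qed

\begin{lemma}\label{large}
For $x\ne0$, $0<\lambda\le1$ and $\eps>0$, at most $C\Lambda\lambda^{-2D-\eps}$ points $g\in G_m$ have $H_x(g)\ge\lambda\|x\|$.
\end{lemma}

\pf{Lemma \ref{large}}
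It is enough to prove this with $|S_x|$ in place of $H_x$, since we can then sum the bounds for $x^{[k]}$ and $2^k\lambda$ over $k$. Let $\|x\|=1$.

Call two points \emph{$m$-separated} if, for some $j$, their $j$th coordinates are more than $m^{-j}/(100d)$ apart. The function $S_x$ is reproduced by convolution with a product of de la Vall\'ee Poussin kernels, which is bounded by $C\prod_jm^j(1+m^j|\eta_j|)^{-2}$. By H\"older's inequality, the sum of $|S_x|^{2D}$ over an $m$-separated family is at most $Cm^D\int|S_x|^{2D}$. Lemma \ref{known}(a) now gives
\begin{equation}\label{sep}
\#\{\text{points of an $m$-separated family with }|S_x|\ge\lambda\|x\|\}\le Cm^\eps\lambda^{-2D}.
\end{equation}

It remains to remove the factor $m^\eps$. Let $N$ be the number of $g\in G_m$ with $|S_x(g)|\ge\lambda$, and put $\ell=C_0\Lambda(N+\lambda^{-2})$ with $C_0$ large. We claim that $N\le C\ell^{2\eps}\lambda^{-2D}$. This implies the lemma, after a change of $\eps$. If $m\le\ell^2$, the claim follows from \eqref{sep}.

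Otherwise choose $u,v$ as in Lemma \ref{sieve}. Each of the $N$ points has $|S_{x_u}(\pi_{u,v}g)|\ge\lambda/4$ with probability at least $9/10$. Call a pair $g,g'$ of them \emph{close} if their images under $\pi_{u,v}$ are not $m_u$-separated. For a close pair, the quantity \eqref{F}, formed from $\one$ at $g-g'$, has modulus at least $1/2$. If $|S_\one(g-g')|<1/4$, this has probability at most $1/N$, by Lemma \ref{sieve}. By Lemma \ref{known}(b), only $O(N)$ pairs have $|S_\one(g-g')|\ge1/4$. So the expected number of close pairs is $O(N)$.

By Markov's inequality there is a choice of $u,v$ for which $\|x_u\|\le3$, at least $N/2$ images have $|S_{x_u}|\ge\lambda/4$, and only $O(N)$ pairs are close. Among these images, $cN$ are pairwise separated. Applying \eqref{sep} to $x_u$, whose length is at most $\ell+1$, proves the claim. \qed

Fix an exponent $D'\ge D$. A computation has \emph{cost} $w$ if it reads at most $w$ entries and performs at most $w^{D'}$ operations. Costs are subadditive. Our cost bounds hold for all inputs and all random choices; only correctness is conditional.

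The next lemma will be used twice. Its pattern of extending and pruning a list comes from \cite{GL,KM,CGS}. Here a peak may be carried by very few branches, and this is dealt with by a stopping argument.

Consider a tree of depth $O(\Lambda)$ in which each node has at most $\Delta$ children. Each node $\nu$ has a partition of $\T^d$ into $n^{O(1)}$ \emph{pieces}, and a function $Z_\nu:\T^d\to[0,1]$. Assume the following.
\begin{itemize}
\item[(i)] At an internal node, $Z_\nu$ is pointwise at most the average of $Z_{\nu'}$ over the children $\nu'$.
\item[(ii)] Given a piece of a child, one can list in $O(\Delta)$ operations $O(\Delta)$ pieces of the parent, including all those which meet it. We call these its \emph{lifts}.
\end{itemize}
A piece of $\nu$ is \emph{$z$-heavy} if it meets $\{Z_\nu\ge z\}$. Let $\Gamma(z)$ be nonincreasing. A \emph{$z$-filter} at an internal node receives $O(\Delta^2\Gamma(z))$ pieces. It returns at most $\Gamma(z)$ of them, and w.h.p.\ keeps all the $z$-heavy ones. At a leaf it receives nothing, and returns at most $\Gamma(z)$ pieces, w.h.p.\ including all $z$-heavy pieces. Preparing the input is counted in the cost of the filter.

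\begin{lemma}\label{search}
Let $0<z_0\le1$. Suppose that for $z_0/2\le z\le1$ every node has a $z$-filter of cost $B/z$. For any fixed integer $J\ge1$, one can list at most $\Gamma(z_0/2)$ pieces of the root, w.h.p.\ including all $z_0$-heavy ones, at cost
\[
(C\Delta\Lambda^2)^J\,B\,z_0^{-1-1/J}.
\]
\end{lemma}

\pf{Lemma \ref{search}}
Put $T=2z_0^{-1/J}$. We define a procedure Search$(\nu,z)$, which is to find all $z$-heavy pieces of $\nu$. If $z>1$ it returns nothing. At a leaf it runs the $z/2$-filter. Otherwise it repeats the following $CT\Lambda$ times.

Walk from $\nu$ to a leaf, choosing children uniformly at random. Run the $z/2$-filter at the leaf, and go back up the path. At each node, lift the list brought from below, and also the lists Search$(\nu',Tz)$ for all children $\nu'$ of that node. Apply the $z/2$-filter to these lifts. On returning to $\nu$, merge the result with that of the earlier repetitions, and filter once more.

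We prove correctness by induction on the height of $\nu$. Fix $\theta$ with $Z_\nu(\theta)\ge z$. By (i), the values $Z(\theta)$ along the walk form a submartingale. Stop at the first node which has $Z(\theta)<z/2$, or is a leaf, or has a child with $Z(\theta)\ge Tz$. Call the walk successful if $Z(\theta)\ge z/2$ at this node.

If the walk stops at $\nu$, it is successful. If not, the stopped value is less than $Tz$, so
\[
z\le z/2+Tz\Pr(\text{success}).
\]
Thus each walk succeeds with probability at least $1/(2T)$, and w.h.p.\ some walk succeeds. On such a walk, the piece containing $\theta$ is produced at the stopping node, either by the leaf filter or by a recursive call. It survives at every node above, because $Z(\theta)\ge z/2$ there. A union bound, with one $\theta$ from each heavy piece, completes the induction.

At depth $i$ of the recursion there are at most $(CT\Delta\Lambda^2)^{i+1}$ filters, each of cost $2B/(T^iz_0)$. Since $T^Jz_0>1$, only $i<J$ occurs. Summing over $i$ gives the bound. \qed

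From now on $L\ge2$ is a precision parameter. We write $a\lap b$ if, for each $\eps>0$, the tuning constants of the algorithm can be chosen so that $a\le C\Lambda^CL^\eps b$, with $C$ depending on $\eps$. For $\gamma\ge1$ consider two statements, each about all $L$ and all sequences $x$.
\begin{itemize}
\item[$\mathsf A(\gamma)$:] At cost $\lap L^\gamma$ one can compute an output which, if $\|x\|\le1$, is w.h.p.\ an $L^{-1/2}$-approximant of $S_x$.
\item[$\mathsf E(\gamma)$:] Given at most $L^D$ query points, at cost $\lap L^\gamma$ one can compute numbers which, if $\|x\|\le1$, are w.h.p.\ within $L^{-1/2}$ of the values of $S_x$ at these points.
\end{itemize}

\begin{lemma}\label{EA}
$\mathsf E(\gamma)$ implies $\mathsf A(\gamma)$.
\end{lemma}

\pf{Lemma \ref{EA}}
Pad $x$ with zeros until its length is a power of two. This multiplies $S_x$ by a factor in $(1/2,1]$. Take the binary tree of residue classes modulo $1,2,4,\ldots$. The node $\nu=u\bmod v$ carries the subsequence $x_\nu$ and the map $\pi_\nu=\pi_{u,v}$. Its pieces are the inverse images under $\pi_\nu$ of the cells for the length of $x_\nu$. Put
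\[
Z_\nu(\theta)=\frac{|S_{x_\nu}(\pi_\nu\theta)|^2}{1+\|x_\nu\|^2}.
\]
Condition (i) follows from \eqref{F} and the convexity of $(a,b)\mapsto|a|^2/b$. The maps $\pi_{0,2}$ and $\pi_{1,2}$ have kernels of size $2^D$. They are given by triangular matrices with bounded entries and bounded inverses, in which the $j$th coordinate depends only on the coordinates of index at least $j$. This gives (ii).

At a leaf the filter returns all $8^d$ pieces. At another node, try each power of two $1\le\sigma\le n^{O(1)}$ as a guess for $(1+\|x_\nu\|^2)^{1/2}$. Apply $\mathsf E(\gamma)$ to the sequences $x_\nu^{[k]}/\sigma$, so as to estimate $H_{x_\nu}/\sigma$ to within $\sqrt z/(8\kappa)$ at the centres of the received cells. Select the centres where the estimate is at least $\sqrt z/(4\kappa)$. Discard the selection if it has more than $C\Lambda z^{-D-\eps}$ members. Return the union of the remaining selections.

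Consider the guess with $\sigma/2<(1+\|x_\nu\|^2)^{1/2}\le\sigma$. By Lemma \ref{taylor}, a heavy cell has $H_{x_\nu}/\sigma\ge\sqrt z/(2\kappa)$ at its centre, so it is selected. Every selected centre has $H_{x_\nu}\ge\sqrt z\,\sigma/(8\kappa)$. So this selection is not discarded, by Lemma \ref{large}. We have therefore built a filter with $\Gamma(z)=C\Lambda^2z^{-D-\eps}$.

Take $z_0=1/(8L)$. The filter calls $\mathsf E(\gamma)$ with a precision parameter $\lap1/z$, so it costs $\lap z^{-\gamma}\lap L^{\gamma-1}/z$. By Lemma \ref{search} with $J$ large, at cost $\lap L^\gamma$ we obtain $\lap L^D$ cells which cover the set where the original $|S_x|$ is at least $L^{-1/2}$. Each meets $O(1)$ cells for the original length. At the centres of these, estimate the coefficients $S_{x^{[k]}}$ in \eqref{exp} to within $L^{-1/2}/\kappa$, using $\mathsf E(\gamma)$. This gives the approximant. \qed

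\pf{Theorem \ref{thm4}}
Take $D'=D+1$. Average $x(t)e(-P_\theta(t))$ over $16\lceil L\rceil$ independent uniform indices, using the same indices for all query points. The variance is at most $1/(16L)$, so taking medians gives $\mathsf E(1)$. Hence $\mathsf A(1)$ holds.

If $\rho^{-\beta}\ge n$, use a table of $y$. Otherwise let $Y=(2/\rho)^{1/\delta}$, and form $y'$ by replacing the entries of modulus greater than $Y$ with zero as they are read. Assumption \ref{as1} gives
\[
\sup|S_y-S_{y'}|\le Y^{-\delta}=\rho/2,\qquad\|y'\|^2\le Y^{1-\delta}.
\]
Apply $\mathsf A(1)$ to $y'/Y^{(1-\delta)/2}$ with precision parameter $(2/\rho)^\beta$. After rescaling, the error for $S_{y'}$ is at most $\rho/2$. \qed

\section*{Appendix B}

Here we prove Theorem \ref{thm1}. Throughout, $d=2$ and $D=D'=3$.

Let $x$ have length $m=v\ell$. Then $\pi_{u,v}\theta=\psi_u(v\theta)$, where
\[
\psi_u(\phi)=(\phi_1+2u\phi_2,\ v\phi_2).
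\]
So $|F_\theta(u)|$ depends only on $\phi=v\theta$. For $\theta\in G_m$, this point lies in the grid
\[
vG_m=(8\ell)^{-1}\Z/\Z\times(8\ell m)^{-1}\Z/\Z .
\]
Let $\mathcal D$ be the set of ordered pairs of indices $t\ne t'$ with $v\mid t-t'$. Put
\[
\Sigma_2=\sum_{\mathcal D}|x(t)x(t')|^2,\qquad\Sigma_3=\sum\prod_{a=1}^3|x(t_a)x(t_a')| .
\]
The second sum is over triples of pairs in $\mathcal D$ with $\sum_a(t_a-t_a')=\sum_a(t_a^2-t_a'^2)=0$. Define
\[
U(x,v)=\|x\|^2+\Bigl(\frac{\Sigma_2}{m\ell}\Bigr)^{1/2}+\Bigl(\frac{\Sigma_3}{m^2\ell}\Bigr)^{1/3}.
\]
This quantity is nondecreasing in each $|x(t)|$. The next proof separates a square function into its mean and an oscillating part, as in the high--low method of \cite{GMW}.

\begin{lemma}\label{third}
If $\sigma>0$ and $\sigma\ge4U(x,v)/\ell$, then at most $C(U(x,v)/\sigma)^3$ points $\phi\in vG_m$ satisfy
\[
\frac1v\sum_{u<v}H_{x_u}(\psi_u\phi)^2\ge\sigma .
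\]
\end{lemma}

\pf{Lemma \ref{third}}
Write $U=U(x,v)$ and $g(\phi)=v^{-1}\sum_u|S_{x_u}(\psi_u\phi)|^2$. Expanding the squares gives $g=\|x\|^2/\ell+h$, where
\[
h(\phi)=\frac1{m\ell}\sum_{\mathcal D}x(t)\overline{x(t')}\,e\bigl(-j\phi_1-j(t+t')\phi_2\bigr),\qquad j=\frac{t-t'}v .
\]
The function $h$ is real, and different pairs give different frequencies. A sum of at most three frequencies has coordinates smaller in modulus than $3\ell$ and $6\ell m$. So orthogonality is exact on the $64m\ell^2$ points of $vG_m$, and
\[
\sum_\phi h^2=\frac{64\Sigma_2}{m}\le64\ell U^2,\qquad\sum_\phi h^3\le\frac{64\Sigma_3}{m^2\ell}\le64U^3 .
\]
Hence $\sum_\phi gh^2\le128U^3$, and all terms of this sum are nonnegative. If $g\ge\sigma'\ge2U/\ell$, then $h\ge\sigma'/2$. So at most $512(U/\sigma')^3$ points have $g\ge\sigma'$.

The same bound holds for the function $g_k$ formed from the sequences $(x_u)^{[k]}$, since these are the subsequences of a sequence dominated by $|x|$. The average in the lemma is at most $\sum_k4^{-k}g_k$. If it is at least $\sigma$, then $g_k\ge2^{k-1}\sigma$ for some $k$. Now sum over $k$. \qed

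For a fixed modulus, $U(x,v)$ can be much larger than $\|x\|^2$. A random modulus prevents this, and that is what allows unbounded data.

Let $x$ have length $m_0$, where $L<m_0<L^2$. Let $r$ be a large tuning constant and $Q=\lceil m_0^{1/r}\rceil\le2L^{2/r}$. Choose primes $p_1,\ldots,p_r$ independently and uniformly in $[Q,2Q]$. Pad $x$ with zeros to the length $m=p_1\cdots p_r$, which lies between $m_0$ and $4^rm_0$. Put
\[
v_i=p_1\cdots p_i,\qquad\ell_i=m/v_i,\qquad0\le i\le r .
\]
Let $\mathcal T_i$ be the tree of depth $i$ whose nodes at depth $j$ are the classes modulo $v_j$. For a node $\nu$ at depth $j$ define, from the leaves upwards,
\[
W_\nu=U(x_\nu,v_i/v_j)+(\text{the average of $W_{\nu'}$ over the children $\nu'$}).
\]
The second term is absent at a leaf.

\begin{lemma}\label{primes}
There is a number $b$, with $1\le b\lap1$ and independent of $x$ and of the primes, with the following property. If the unpadded sequence has $\|x\|\le1$, then with probability at least $7/8$ the root of every $\mathcal T_i$ has $W\le b$.
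\end{lemma}

\pf{Lemma \ref{primes}}
Fix $j\le i$ and condition on $p_1,\ldots,p_j$. This determines the sequences $x_\nu$ at depth $j$, apart from trailing zeros. It also determines $A_\nu=\sum_s|x_\nu(s)|^2$.

A nonzero difference of two indices in the support is smaller than $Q^r$, so it has fewer than $r$ prime factors in $[Q,2Q]$. It is therefore divisible by $p_{j+1}\cdots p_i$ with probability at most $C\Lambda^rQ^{j-i}$. Without the divisibility conditions, $\Sigma_2$ is at most $A_\nu^2$, and $\Sigma_3$ is at most $Cm_0^\eps A_\nu^3$ by Lemma \ref{known}(a). Keeping one divisibility condition in each sum gives
\[
E\Sigma_2\lap Q^{j-i}A_\nu^2,\qquad E\Sigma_3\lap Q^{j-i}A_\nu^3 .
\]
Now $\ell_j\ge Q^{r-j}$ and $\ell_i\ge Q^{r-i}$. So Jensen's inequality gives
\[
E\,U(x_\nu,v_i/v_j)\lap Q^{j-r}A_\nu .
\]
There are at least $Q^j$ nodes at depth $j$, and $\sum_\nu A_\nu\le m_0\le Q^r$. So the average of $U$ over this depth has expectation $\lap1$. The value of $W$ at the root is the sum of these averages over $j$. Markov's inequality finishes the proof. \qed

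The next lemma finds the points $v_i\theta$ at which many classes are large.

\begin{lemma}\label{rich}
Assume $\mathsf A(\gamma)$. Suppose that $\ell_i\le L$ and that $W\le b$ at the root of $\mathcal T_i$. Let $\tau>0$ and $1/L\le z_0\le1$, and suppose that
\[
w=\frac{1024\kappa^2b}{z_0\tau^2}\quad\text{satisfies}\quad2\le w\le\ell_i .
\]
At cost $\lap z_0^{-1}\min\{L,w^\gamma\}$ one can list $O(w^3)$ points of $v_iG_m$ with the following property. W.h.p.\ the list contains $v_i\theta$ for every $\theta\in G_m$ such that $|F_\theta(u)|\ge\tau$ for a proportion at least $z_0$ of the classes $u$ modulo $v_i$.
\end{lemma}

\pf{Lemma \ref{rich}}
We apply Lemma \ref{search} to $\mathcal T_i$, with $\Delta=2Q$ and $\Gamma(z)=Cw^3$. Write $\ell=\ell_i$. For a node $\nu$ at depth $j$ put $v=v_i/v_j$. Its pieces are defined by the position of $\phi=v\pi_\nu\theta$ among the boxes centred at the points of $vG_{\ell_j}$. We identify a piece with this centre.

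At the child $u$ modulo $p_{j+1}$, the corresponding variable is $(\phi_1+2u\phi_2,\,p_{j+1}\phi_2)$. So the inverse image of a box of the child consists of $p_{j+1}$ sets, each of width $O(1/\ell)$ and height $O(1/(\ell\ell_j))$. This gives (ii).

Let $f_\nu(\theta)$ be the proportion of the leaves below $\nu$ at which $|F_\theta|\ge\tau$. Put
\[
\mu=\frac{z_0}{2b},\qquad Z_\nu=\max\{f_\nu-\mu W_\nu,\,0\}.
\]
The function $f_\nu$ equals its average over the children, and $W_\nu$ is at least its average. So (i) holds. The points that we seek have $Z\ge z_0/2$ at the root.

We construct a $z$-filter at $\nu$. Put $\tau'=\tau/(4\kappa)$, so that $w\tau'^2=32/\mu$. Denote the sequences at the leaves below $\nu$ by $x_u$, $0\le u<v$. Sample $N=\lceil C\Lambda/z\rceil$ of them independently. For each sampled leaf, apply $\mathsf A(\gamma)$ with parameter $w$ to the sequences $(x_u)^{[k]}/(\tau'\sqrt w)$. If $w^\gamma>L$, build tables instead. Call a leaf \emph{tame} if $\|x_u\|^2\le w\tau'^2$. For a sampled tame leaf we can now evaluate $H_{x_u}$ anywhere to within $\tau'$.

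A sampled leaf \emph{votes} for $\phi$ if the computed value of $H_{x_u}(\psi_u\phi)$ is at least $2\tau'$. The filter returns the $Cw^3$ received pieces with the most votes.

To see that this works, put $\zeta=z+\mu W_\nu$. The algorithm does not need to know $\zeta$. Since $\|x_\nu\|^2\le W_\nu$, the proportion of leaves which are not tame is at most $\mu W_\nu/32\le\zeta/8$.

Suppose $\phi$ is $z$-heavy. Its piece contains a point with $f_\nu\ge\zeta$. Within the piece, the coordinates of $\psi_u$ differ from their values at the centre by at most $1/\ell$ and $1/\ell^2$. By Lemma \ref{taylor}, a proportion at least $7\zeta/8$ of the leaves are tame and have $H_{x_u}(\psi_u\phi)\ge4\tau'$. Since $N\zeta\ge C\Lambda$, Chernoff's inequality shows that $\phi$ w.h.p.\ gets more than $N\zeta/2$ votes.

Suppose instead that $H_{x_u}(\psi_u\phi)\ge\tau'$ holds for a proportion less than $\zeta/8$ of the leaves. Then a proportion at most $\zeta/4$ can vote for $\phi$, and w.h.p.\ it gets fewer than $N\zeta/2$ votes.

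Hence every $\phi$ with at least $N\zeta/2$ votes satisfies
\[
\frac1v\sum_uH_{x_u}(\psi_u\phi)^2\ge\frac{\tau'^2\zeta}8\ge\frac{4W_\nu}w\ge\frac{4U(x_\nu,v)}\ell .
\]
By Lemma \ref{third} there are $O(w^3)$ such points. So all heavy pieces received are returned.

If $\nu$ is a leaf and $Z_\nu$ is not identically zero, then $W_\nu<1/\mu$, so the leaf is tame. Its approximant then has error at most $\tau'<\tau$, and so lists every heavy cell. We pass this list, or the whole grid if a table was used, to the voting just described.

Each sampled leaf costs $\lap\min\{L,w^\gamma\}$. This includes its votes on the $O(\Delta^2w^3)$ received pieces, because $w\le\min\{L,w^\gamma\}$. Thus $B\lap\min\{L,w^\gamma\}$. In Lemma \ref{search} choose first $J$ large, and then $r$ large in terms of $J$. This makes $(C\Delta\Lambda^2)^Jz_0^{-1/J}\lap1$. \qed

Sampling along a random progression modulo $v$ is standard for sparse Fourier transforms \cite{GMS,HIKP}. We need the following form of it.

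\begin{lemma}\label{line}
Let $v=v_i$. Let $a$ be a uniform residue and $c$ an independent uniform unit modulo $v$. For every $K\ge1$ and every function $f$ on $\Z/v\Z$,
\[
E\Bigl|\frac1K\sum_{s<K}f(a+cs)-\frac1v\sum_uf(u)\Bigr|^2\le\frac{2^r}K\cdot\frac1v\sum_u|f(u)|^2 .
\]
\end{lemma}

\pf{Lemma \ref{line}}
Put $\chi(\alpha)=K^{-1}\sum_{s<K}e(s\alpha)$. Averaging over $a$ shows that the left side is $\sum_{h\ne0}|\hat f(h)|^2\,E|\chi(ch/v)|^2$. If $h/v$ has denominator $q>1$, then $ch/v$ is uniform on the $\varphi(q)$ reduced fractions with that denominator. Also
\[
\sum_{j=1}^{q-1}|\chi(j/q)|^2=\frac q{K^2}\,\#\{s,s'<K:\ s\equiv s'\ (q)\}-1\le\frac qK .
\]
Finally $q/\varphi(q)\le2^r$, since $q$ has at most $r$ prime factors. \qed

\begin{lemma}\label{AE}
$\mathsf A(\gamma)$ implies $\mathsf E(2-1/\gamma)$.
\end{lemma}

\pf{Lemma \ref{AE}}
It suffices to obtain, at each query point, an error $\lap L^{-1/2}$ with probability at least $3/4$. We then replace $L$ by $C\Lambda^CL^{1+\eps}$ and take medians.

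If the length of $x$ is at most $L$, use a table. If it is at least $L^2$, use Lemma \ref{sieve} with $\ell=L$ and a table of $x_u$. In both cases the cost is $\lap L$.

In the remaining case choose the primes, pad $x$, and assume the event of Lemma \ref{primes}. The padding changes $S_x$ by a known factor between $4^{-r}$ and $1$. The same event serves for all the $x^{[k]}$, because they are dominated by $|x|$. By \eqref{exp} and Markov's inequality, it is enough to treat query points in $G_m$, and to obtain a mean absolute error $\lap L^{-1/2}$ at each.

\emph{Step 1: exceptional sets.} Let $i_0\ge1$ be the least $i$ with $\ell_i\le L$. Put
\[
K_i=\lceil L/\ell_i\rceil\quad(i_0\le i\le r),\qquad\lambda=32\kappa\sqrt{b/L}\ \lap\ L^{-1/2}.
\]
For $i_0\le i<r$, let $\tau$ run through the numbers $2^h\lambda\sqrt{K_i}\le\sqrt m$, $h=0,1,\ldots$, and set
\[
z(\tau)=\max\{K_i\lambda^2/\tau^2,\ \lambda/\tau\}\le1 .
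\]
Call $\theta\in G_m$ \emph{$i$-regular} if, for each such $\tau$, the proportion of $u$ modulo $v_i$ with $|F_\theta(u)|\ge\tau$ is less than $z(\tau)$.

The mean square of $F_\theta$ is at most one. So the condition is automatic when $z(\tau)\tau^2>1$. For each other $\tau$, apply Lemma \ref{rich} with $z_0=z(\tau)$. Here $w=\lambda^2L/(z_0\tau^2)$, so
\[
2\le w\le L/K_i\le\ell_i,\qquad w/z_0\le L .
\]
Thus the hypotheses hold, and the cost is
\[
\lap\frac Lw\min\{L,w^\gamma\}\le\frac Lw\,L^{1-1/\gamma}\,w=L^{2-1/\gamma}.
\]
The union over $\tau$ is a list $\mathcal B_i$ of $O(\Lambda\ell_i^3)$ points. W.h.p., every $\theta\in G_m$ with $v_i\theta\notin\mathcal B_i$ is $i$-regular. Put $\mathcal B_r=\emptyset$. Assign each query point $\theta$ to the least $i\ge i_0$ with $v_i\theta\notin\mathcal B_i$.

\emph{Step 2: the estimate.} For each $i$ draw fresh $a,c$ as in Lemma \ref{line}, and write $K=K_i$. For the points assigned to $i$ use
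\[
\widehat S(\theta)=\frac1K\sum_{s<K}F_\theta(a+cs).
\]
If $i=r$, then $K\ge L$, and Lemma \ref{line} bounds the mean error by $CL^{-1/2}$.

If $i<r$, then $\theta$ is $i$-regular. Since $|F_\theta|\le\sqrt m$, we can split $F_\theta$ into the part where $|F_\theta|<\lambda\sqrt K$ and $O(\Lambda)$ parts where $\tau\le|F_\theta|<2\tau$. The first part contributes a mean error at most $C\lambda$, by Lemma \ref{line}. By Lemma \ref{line} or by the triangle inequality, each of the others contributes at most
\[
C\min\Bigl\{\tau\sqrt{z(\tau)/K},\ \tau z(\tau)\Bigr\}\le C\lambda .
\]
So the mean absolute error is $O(\Lambda\lambda)$, as required.

\emph{Step 3: computing the estimates.} Build tables of the $K$ sampled classes. This reads $K\ell_i\le2L$ entries and takes $\lap L^3$ operations. If $i=i_0$, then $K\le2Q\lap1$, and we compute each $\widehat S(\theta)$ directly.

If $i>i_0$, every point assigned to $i$ has $v_{i-1}\theta\in\mathcal B_{i-1}$. So $v_i\theta$ takes only $O(\Lambda\ell_{i-1}^3)\lap\ell_i^3$ values. Sort the points into groups by this value. In each group choose a member $\theta$, and compute the sequence $x^*(s)=F_\theta(a+cs)$, $s<K$. Any other member is $\theta+\eta$ with $v_i\eta=0$. Then $e(P_\eta)$ has period $v_i$, so $F_{\theta+\eta}(u)=F_\theta(u)e(-P_\eta(u))$. Therefore
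\[
\widehat S(\theta+\eta)=e(-P_\eta(a))\,S_{x^*}(\pi_{a,c}\eta).
\]
One table of $x^*$ thus serves the whole group, at $O(\Lambda)$ operations per member. All these tables together take $\lap\ell_i^3K^3\lap L^3$ operations. \qed

\pf{Theorem \ref{thm1}}
The sampling used for Theorem \ref{thm4} takes $\lap L^4$ operations. With $D'=3$ it gives $\mathsf E(4/3)$, and hence $\mathsf A(4/3)$. By Lemmas \ref{AE} and \ref{EA},
\[
\mathsf A\Bigl(1+\frac1j\Bigr)\ \Longrightarrow\ \mathsf E\Bigl(1+\frac1{j+1}\Bigr)\ \Longrightarrow\ \mathsf A\Bigl(1+\frac1{j+1}\Bigr).
\]
So $\mathsf A(1+1/j)$ holds for every $j\ge3$. Take $j>6/\eps$, and truncate the data exactly as in the proof of Theorem \ref{thm4}. \qed

\section*{Appendix C}

This Appendix contains the proofs of the results on least squares.

\pf{Theorem \ref{thm5}}
Expanding the square gives
\begin{equation}\label{rss}
\begin{split}
R(\xi)-\|y\|^2={}&-2\operatorname{Re}\sum_k\bar c_kS_y(\theta_k)\\
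&+\frac12\operatorname{Re}\sum_{j,k}\bigl\{\bar c_jc_kS_\one(\theta_j-\theta_k)+\bar c_j\bar c_kS_\one(\theta_j+\theta_k)\bigr\}.
\end{split}
\end{equation}
Let $J$ be a large integer, let $\eta=1/J$, and let $G'$ be the grid \eqref{fine}. Compute $\eta$-approximants of $S_y$ and $S_\one$. Let $\mathcal P_y$ and $\mathcal P_\one$ consist of the points of $G'$ in the respective listed cells, their negatives, and zero. Each has $(\log n)^{O(1)}$ members.

Take a minimizer of $R$ and round its points $\theta_k$ to $G'$. Since $n^{-1}\sum|y(t)|\le1$, this increases $R$ by $O(\eta)$, with a constant depending only on $p$ and $M$. Join $j$ and $k$ by an edge if $\theta_j-\theta_k$ or $\theta_j+\theta_k$ lies in $\mathcal P_\one$. In each connected component that has no $\theta_k\in\mathcal P_y$, set all the $c_k$ and $\theta_k$ equal to zero.

This removes three kinds of terms from \eqref{rss}. The linear terms removed are $O(\eta)$. So are the cross terms with the other components. The rest is the squared norm of the deleted signal, which is nonnegative. So $R$ increases by at most $O(\eta)$.

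Every $\theta_k$ now lies in $\mathcal P_y+\mathcal P_\one+\cdots+\mathcal P_\one$, with $p-1$ copies of $\mathcal P_\one$. Search over all such choices and over an $\eta$-net of amplitudes, evaluating \eqref{rss} from the approximants. This takes $(\log n)^{O(1)}$ operations, and finds a point with $R(\xi)\le\min R+O(\eta)$. \qed

\pf{Theorem \ref{thm6}}
Distances and derivatives are taken in the coordinates $(c_k,n\theta_{1k},n^2\theta_{2k})$. Put $\Phi(\xi)=\|\mu_\xi-\mu_{\xi^0}\|^2$. Then
\begin{equation}\label{split}
R(\xi)-R(\xi^0)=\Phi(\xi)-2\operatorname{Re}\sum_k\bigl\{\bar c_kS_X(\theta_k)-\bar c_k^{\,0}S_X(\theta_k^0)\bigr\}.
\end{equation}
By Bernstein's inequality, the last term and its first three derivatives are $O(\eps_0)$. The third derivatives of $\Phi$ are bounded uniformly in $n$. By Assumption \ref{as2}, Lemma \ref{known}(b) and partial summation, the Hessian of $\Phi$ at $\xi^0$ tends to the quadratic form
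\[
(\dot c_k,\dot a_k,\dot b_k)_{k\le p}\ \longmapsto\ \sum_k\int_0^1\bigl|\dot c_k+2\pi ic_k^0(\dot a_ks+\dot b_ks^2)\bigr|^2ds .
\]
This form is positive definite. So, for small $\eps_0$ and large $n$, $R$ is uniformly strongly convex on a fixed ball about $\xi^0$.

Next suppose that $\Phi(\xi)\to0$ along a sequence of sample sizes $n\to\infty$ and points $\xi=\xi_n$. We show that along a subsequence, after a symmetry, the distance from $\xi$ to $\xi^0$ tends to zero.

Call two sequences $\alpha,\alpha'$ in $\T^2$ \emph{linked} if, for some fixed integer $q\ge1$, we have $\operatorname{dist}(q(\alpha_j-\alpha_j'),\Z)=O(n^{-j})$ for $j=1,2$. This is an equivalence relation. By Lemma \ref{known}(b), we may pass to a subsequence along which any two of the points $\pm\theta_k,\pm\theta_k^0$ are either linked or satisfy $S_\one(\alpha-\alpha')\to0$.

By Assumption \ref{as2}, the points $\pm\theta_k^0$ lie in $2p$ different classes. Since $S_{\mu_\xi}(\theta_k^0)\to c_k^0/2\ne0$, each of these classes contains one of the $2p$ points $\pm\theta_j$, and hence exactly one. After a symmetry, $\theta_k$ is linked to $\theta_k^0$ for each $k$. The terms involving different classes tend to zero, so
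\[
\Phi(\xi)=\frac12\sum_k\bigl\{|c_k|^2+|c_k^0|^2-2\operatorname{Re}\,\bar c_kc_k^0S_\one(\theta_k-\theta_k^0)\bigr\}+o(1).
\]
It follows that $|S_\one(\theta_k-\theta_k^0)|\to1$.

Along a further subsequence, $\theta_k-\theta_k^0=\omega+(a_n/n,b_n/n^2)$, where $\omega$ is a fixed rational point and $(a_n,b_n)\to(a,b)$. The limit of $S_\one(\theta_k-\theta_k^0)$ is the mean of the periodic sequence $e(-P_\omega)$, multiplied by $\int_0^1e(-as-bs^2)\,ds$. It has modulus one only if $a=b=0$ and $\omega\in\{0,(\frac12,\frac12)\}$. The last display then gives $c_k\to c_k^0$, which proves the assertion.

By \eqref{split}, any $\xi$ with $R(\xi)\le\min R+\eps_0$ has $\Phi(\xi)=O(\eps_0)$. For small $\eps_0$ and large $n$, all such points are therefore, up to a symmetry, as close to $\xi^0$ as we please. In particular this holds for the minimizers, which are thus interior points. Strong convexity gives uniqueness. Together with the bound on the third derivatives, it also gives quadratic convergence of Newton's method, with constants independent of $n$.

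Theorem \ref{thm5} supplies the starting point. Then $O(\log\log n)$ Newton steps, each of $O(n)$ operations, reach the stated accuracy. \qed

\end{document}
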